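# Sinkhorn MPC for Double Integrators Can Need Quadratically Many Iterations to Have a Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies how many Sinkhorn iterations per sampling instant are needed to stabilize Sinkhorn MPC. Ito and Kashima proved local stability for small and for large regularization. We show that these two regimes cannot be joined. We consider $N$ double integrators with equally spaced targets, a horizon $\tau\ge3$, and $S$ iterations per instant, where $S\tau$ exceeds an absolute constant. Suppose that the regularization, in units of the cost between neighboring targets, lies between a large constant and a small multiple of $N^2/(S\tau)$. Then every equilibrium is unstable, and for almost every initial state of the agents and the solver, the agents do not converge. Both ends of this interval are sharp up to constant factors. Hence, for large $N^2/\tau$, this system has a stable equilibrium at every regularization once $S$ reaches order $N^2/\tau$, and no smaller order gives this guarantee.

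## I. Introduction

Steering many agents to a prescribed formation requires an assignment of targets and a control input for each agent. Model predictive control (MPC) revises both at every sampling instant, but the Hungarian algorithm spends $O(N^3)$ operations on each assignment. Sinkhorn MPC, introduced by Ito and Kashima [2], replaces it by a fixed number $S$ of warm-started Sinkhorn iterations [3] for an entropic optimal transport (OT) problem.

In [1], they extended the method to underactuated systems. With exact couplings, the entropic OT cost is a Lyapunov function. With finite $S$, trajectories are ultimately bounded [1, Proposition 1]. Under further assumptions, equilibria are locally asymptotically stable if the regularization parameter $\varepsilon$ is small enough or large enough [1, Theorem 2]. Intermediate values of $\varepsilon$ are left open. Later estimates of the Sinkhorn rate [5] and of the truncation error in particle flows [6] bound the error of the solver from above. They do not tell whether truncation destroys stability.

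In this letter, we prove that it can, for the agents of the numerical example in [1] with equally spaced targets. For $\tau\ge3$ and large $S\tau$, we find an interval of $\varepsilon$ on which *all* equilibria are unstable. Matching stability results show that, for this family, the iteration count needed at the worst $\varepsilon$ is $\Theta(N^2/\tau)$.

The closest known phenomenon is the loss of stability of third-order consensus in growing networks, studied by Tegling, Bamieh and Sandberg [7]. Here the Sinkhorn potential acts as the third integrator. In [7], the graph is given and the system decouples into Laplacian modes. In our problem the graph depends on an unknown equilibrium and the modes are coupled, and most of the proof addresses these two points. The linearization of the Sinkhorn algorithm is classical [8], and its diffusive behavior at small $\varepsilon$ is known from [9].

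*Organization:* Section II reviews the method. Section III states the instability result, and Section IV shows that it is sharp. Section V illustrates the mechanism, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* The Euclidean norm and its induced norm are written $\|\cdot\|$, and the trace norm is $\|\cdot\|_*$. The symbol $\oslash$ is entrywise division, and $\mathbf 1$ is the vector of ones. A superscript $+$ marks the next sampling instant. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

## II. Brief Review of Sinkhorn MPC

We work with the following family.

**Assumption 1.** There are $N\ge2$ agents $x_i=[p_i;v_i]$ with sampling period $T>0$ and dynamics
$$p_i^+=p_i+Tv_i+T^2u_i/2,\qquad v_i^+=v_i+Tu_i .$$
The targets are $x_j^{\mathsf d}=[jd;0]$, $1\le j\le N$, with $d>0$. The running cost is $u_i^2$, and the prediction horizon is $\tau\ge3$. ♢

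The minimum-energy input that reaches $[p^{\mathsf d};0]$ in $\tau$ steps is affine in time. With $e=p+\tau Tv/2-p^{\mathsf d}$, its cost and first value are
$$\frac{12e^2}{T^4\tau(\tau^2-1)}+\frac{v^2}{T^2\tau},\qquad u=-\frac{6e}{T^2\tau(\tau+1)}-\frac{v}{T\tau}.$$
Thus the cost between neighboring targets is $\Delta:=12d^2/(T^4\tau(\tau^2-1))$.

Let $C_{ij}(x)$ be the cost from $x_i$ to $x_j^{\mathsf d}$, and let $K_{ij}(x)=e^{-C_{ij}(x)/\varepsilon}$. One Sinkhorn iteration consists of the two half-steps
$$\alpha\leftarrow(\mathbf 1/N)\oslash K\beta,\qquad \beta\leftarrow(\mathbf 1/N)\oslash K^\top\alpha .$$
Given $(x,\beta)$, the controller computes $\alpha$ by the first half-step. Agent $i$ then applies the first optimal input toward $N\sum_j\alpha_iK_{ij}\beta_jx_j^{\mathsf d}$. Two warm starts appear in [1], and all our results cover both.

- **(a)** $\beta^+$ is obtained from $\beta$ by $S$ iterations with $K(x^+)$. This is the system analyzed in [1, Section IV] for $S=1$.
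- **(b)** The same, except that the first half-step is replaced by the stored $\alpha$. This is the algorithm of [1, Section II], whose initial datum is $(x[0],\alpha_0)$.

We normalize by setting
$$t=1/\tau,\quad\theta=\frac{\tau-1}{\tau+1},\quad h=\sqrt{2\Delta/\varepsilon},\quad \ell=Nh,\quad y_j=jh,$$
$$q_i=\frac hd\Big(p_i+\frac{\tau Tv_i}2\Big),\quad w_i=\frac hd\,\frac{(\tau-1)Tv_i}2,\quad g_j=\log\beta_j-\frac{y_j^2}2 .$$
From now on $x=(q,w)$, and $g$ is taken modulo constants. Then $C_{ij}/\varepsilon=(q_i-y_j)^2/2+w_i^2/(6\theta)$, and
$$q^+=q+t\big(w-3(q-b)\big),\qquad w^+=w-t\big(w+3\theta(q-b)\big),\tag{1}$$
where
$$b=b(q,g):=Qy,\qquad Q_{ij}:=\frac{e^{q_iy_j+g_j}}{\sum_le^{q_iy_l+g_l}} .$$

A Sinkhorn iteration reads $g_j\leftarrow g_j-\log\sum_iQ_{ij}$. For fixed $q$, it is a strict contraction in Hilbert's projective metric [4, Section 4.2]. Its fixed point $g^*(q)$ is the unique $g$ that makes $Q$ doubly stochastic, and it is analytic in $q$ by the implicit function theorem. Up to scaling and a constant, the entropic OT cost is
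$$\mathcal E(x)=\min_{Q\text{ doubly stochastic}}\sum_{i,j}Q_{ij}\Big(\frac{(q_i-y_j)^2}2+\log Q_{ij}\Big)+\frac{\|w\|^2}{6\theta}.$$
It is analytic and coercive, and $\nabla_q\mathcal E=q-b(q,g^*(q))$. The equilibria of the closed loop are given by $w=0$, $q=b$ and $g=g^*(q)$. They correspond to the critical points of $\mathcal E$, so at least one exists.

## III. Instability of All Equilibria

Our main result is the following. It is proved in Appendix C.

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Suppose that Assumption 1 holds, that $S\tau\ge C_1$, and that
$$C_1\Delta\le\varepsilon\le\frac{N^2\Delta}{C_1S\tau}.\tag{2}$$
Then:

(i) At every equilibrium, the Jacobian of the closed loop has an eigenvalue of modulus greater than one.

(ii) For Lebesgue-almost every initial pair of agent states and scaling vector, $x[k]$ has no limit as $k\to\infty$. ♢

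In particular, the ultimate boundedness in [1] cannot be strengthened to convergence, even on a set of initial conditions of positive measure. If $\tau\ge C_1$, the theorem includes $S=1$.

To prepare the proof, fix an equilibrium. Write $\mathrm{Var}_i$ for the variance under row $i$ of $Q$, and define
$$d_{ij}=|y_j-q_i|,\quad \gamma_i=\mathrm{Var}_i(y),\quad J_{ij}=Q_{ij}(y_j-q_i),\quad L=I-Q^\top Q .$$
Let $0<\eta_1\le\dots\le\eta_{N-1}\le1$ be the eigenvalues of $L$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $\phi_m$. Let $U$ have columns $U_m=J\phi_m/\sqrt{\eta_m}$, and put $\Gamma=\mathrm{diag}(\gamma_i)$ and $W=\Gamma-UU^\top$. Expanding the variances gives
$$f^\top Lf=\sum_i\mathrm{Var}_i(f),\qquad a^\top Wa=\min_{f\in\mathbb R^N}\sum_i\mathrm{Var}_i(a_iy+f).\tag{3}$$
Hence $0\preceq W\preceq\Gamma$ and $UU^\top\preceq\Gamma$. Since $\partial g^*/\partial q=-L^{-1}J^\top$, the Hessian of $\mathcal E$ in $q$ is $I-W$. Finally, let
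$$\kappa_m:=\tau\big((1-\eta_m)^{-S}-1\big)\ \ge\ \frac{S\tau\eta_m}{1-\eta_m},\tag{4}$$
where $\kappa_m=\infty$ is allowed.

**Lemma 1.** For $|z|\ge1$, put $\zeta=\tau(z-1)$, $s=\zeta/z$, and
$$\Theta=1+\frac{\zeta(\zeta+1)}{3(\zeta+1+\theta)},\qquad F=\mathrm{diag}\Big(\frac s{s+\kappa_m}\Big).$$
Then $z$ is an eigenvalue of the Jacobian if and only if $Z:=\Theta I-W-UFU^\top$ is singular. ♢

*Proof.* After the first half-step,
$$\nabla_{x_i}\log\alpha_i=\big(q_i-b_i,\ w_i/(3\theta)\big).\tag{5}$$
This vanishes at an equilibrium, so (a) and (b) have the same Jacobian there.

We have $\delta b=\Gamma\delta q+J\delta g$, and one iteration maps $\delta g$ to $(I-L)\delta g-J^\top\delta q^+$. In the variables $r_m=\sqrt{\eta_m}\,\phi_m^\top\delta g+U_m^\top\delta q$, this gives
$$\delta b=W\delta q+Ur,\qquad r_m^+=(1-\eta_m)^S\big(r_m+U_m^\top(\delta q^+-\delta q)\big).$$
For a solution proportional to $z^k$, the second relation is equivalent to $r=FU^\top\delta q$. Eliminating $\delta w$ from (1) gives $\delta b=\Theta\,\delta q$. No denominator vanishes for $|z|\ge1$, and $\delta q$ determines the other variables. ∎

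If $W\not\preceq I$, then $Z$ has a negative eigenvalue at $z=1$. It is real symmetric for real $z\ge1$ and positive definite for large $z$, so the Jacobian has a real eigenvalue $z>1$. It remains to treat $W\preceq I$. The next two lemmas, proved in Appendices A and B, hold uniformly over all such equilibria.

**Lemma 2.** Fix $H\ge2$. Suppose that $h\le H$, $\ell\ge1$ and $W\preceq I$. Then for every $a>0$,
$$\sum_jQ_{ij}e^{ad_{ij}}\le C,\qquad\sum_iQ_{ij}e^{ad_{ij}}\le C,\qquad Q_{ij}\le Ch,\tag{6}$$
$$c\min(1,m^2/\ell^2)\le\eta_m\le Cm^2/\ell^2 .\tag{7}$$
The constants depend only on $H$ and, where it appears, on $a$. ♢

**Lemma 3.** Suppose that $h\le1\le\ell$ and $W\preceq I$. For $0<\lambda\le1$, let $U_{(\lambda)}$ consist of the columns $U_m$ with $\eta_m\le\lambda^2$. Then
$$\|U_{(\lambda)}^\top U_{(\lambda)}-I\|+\|W^{1/2}U_{(\lambda)}\|\le C(\lambda+h).\qquad ♢$$

Thus $Z$ is nearly diagonal on the slow modes, with entries $\Theta-s/(s+\kappa_m)$. Substituting $\zeta=s/(1-ts)$, such an entry vanishes when
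$$\kappa_m=\chi(s):=s\Big(\frac1\Theta-1\Big)=-\frac{(1+t)s^2\big(1+(1-t)s\big)}{6+4(1-2t)s+(1-t)(1-2t)s^2}.\tag{8}$$
We will see that (8) has an unstable root when $\kappa_m$ is small. This alone does not prove Theorem 1, because the problem is not self-adjoint and the number of slow modes is unbounded. We pass from (8) to $Z$ by Jensen's formula.

## IV. Local Stability and Sharpness

Next we show that neither end of (2) can be moved by more than a constant factor. The proof is in Appendix D.

**Theorem 2.** There are absolute constants $c_2,C_2>0$ such that the following hold under Assumption 1, for every $S\ge1$.

(i) If $\varepsilon\le c_2\Delta$, there is a locally exponentially stable equilibrium.

(ii) If $\varepsilon>c_2\Delta$ and $\varepsilon\ge C_2N^2\Delta/(S\tau)$, then the equilibrium at any local minimizer of $\mathcal E$ is Lyapunov stable, and every trajectory starting near it converges. ♢

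Let $S^*(N,\tau)$ be the least positive integer such that a Lyapunov stable equilibrium exists for all $S\ge S^*$ and all $\varepsilon>0$.

**Corollary 1.** Under Assumption 1, if $N^2/\tau$ exceeds an absolute constant, then
$$cN^2/\tau\le S^*(N,\tau)\le CN^2/\tau.\qquad ♢$$

*Proof.* For the lower bound, apply Theorem 1 with $\varepsilon=C_1\Delta$ and $S=\lfloor N^2/(C_1^2\tau)\rfloor$. If $S\ge C_2N^2/(c_2\tau)$, the two parts of Theorem 2 cover every $\varepsilon$. ∎

The lower bound does not rely on heavy blurring. At $\varepsilon=C_1\Delta$ and any local minimizer, (6) shows that each agent is coupled mostly to a bounded number of neighboring targets. With a dense kernel, $S^*$ iterations cost order $N^4/\tau$ operations per instant. For fixed $\tau$, this exceeds the cost of the Hungarian algorithm. This comparison concerns general-purpose implementations, which do not exploit the collinearity of the targets.

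## V. Illustrative Example

Consider (8) in the fast sampling limit $t=0$. It becomes
$$s^3+(1+\kappa)s^2+4\kappa s+6\kappa=0 .$$
The polynomial is Hurwitz exactly when $\kappa>1/2$, and at $\kappa=1/2$ it equals $(s^2+2)(s+3/2)$. Here $\kappa_m\approx S\tau\eta_m$ is the rate at which the solver corrects mode $m$, measured per prediction horizon. The longest waves along the formation are corrected most slowly, so they are the first to oscillate.

For fully actuated single integrators, $\Theta=1+s$ in the same limit. The polynomial is then $s^2+\kappa s+\kappa$, which is Hurwitz for every $\kappa>0$. This comparison concerns only the reduced equation, and we claim no theorem for single integrators.

## VI. Conclusions

For double integrators with equally spaced targets, $\tau\ge3$ and large $S\tau$, we located up to constant factors the range of $\varepsilon$ in which Sinkhorn MPC has no stable equilibrium. Removing this range takes order $N^2/\tau$ iterations per instant. We did not compute the constants, so the results do not decide the 40-agent example of [1]. Whether Theorem 1 also holds for small $S\tau$ remains open.

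## Appendix A: Proof of Lemma 2

Let $\Phi(r)=\log\sum_je^{ry_j+g_j}$. Then $\Phi$ is convex, $y_1<\Phi'<y_N$, $\Phi'(q_i)=q_i$, and $Q_{ij}=e^{q_iy_j+g_j-\Phi(q_i)}$.

*Step 1: variances.* This step adapts the cluster-splitting criterion of deterministic annealing [10]. Call agent $i$ *inner* if two other distinct agents $i',i''$ satisfy $q_{i'}\le q_i\le q_{i''}\le q_{i'}+12H$. An interval of length $12H$ contains at most two agents that are not inner.

For an inner agent, write $q_i=\omega q_{i'}+(1-\omega)q_{i''}$ with $\omega\in[0,1]$. Since $\Phi'$ varies by at most $12H$ on $[q_{i'},q_{i''}]$, we have $Q_{ij}\le CQ_{i'j}^\omega Q_{i''j}^{1-\omega}$. Hence
$$Q_{ij}Q_{il}\le C(Q_{i'j}Q_{i'l}+Q_{i''j}Q_{i''l}).$$
Because $\mathrm{Var}_i(f)=\frac12\sum_{j,l}Q_{ij}Q_{il}(f_j-f_l)^2$, it follows that $\mathrm{Var}_i\le C(\mathrm{Var}_{i'}+\mathrm{Var}_{i''})$. By (3) and $W_{ii}\le1$, some $f$ satisfies
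$$\mathrm{Var}_i(y+f)+\mathrm{Var}_{i'}(f)+\mathrm{Var}_{i''}(f)\le1 .$$
Therefore $\gamma_i\le2\mathrm{Var}_i(y+f)+2\mathrm{Var}_i(f)\le C$.

*Step 2: density.* By Chebyshev's inequality, an inner agent sends half of its mass to targets within distance $C$. Each target receives mass one. Hence a unit interval contains at most $C/h$ agents.

*Step 3: gaps.* The inner agents cut $[y_1,y_N]$ into open intervals. Let $(e,e+R)$ be a longest one, and suppose that $R\ge1$. Its middle third contains at least $R/(3h)-1$ targets. The agents in $(e,e+R)$ supply mass at most $2(R/(12H)+1)$.

Consider an agent with $q_i=e-r$, $r\ge0$. Since $q_i>y_1$, the point $e$ is the position of an inner agent. So some inner agent lies in $[q_i,\min(e,q_i+R)]$. The rows of $Q$ increase stochastically with $q_i$. Chebyshev's inequality for that inner agent therefore bounds the mass sent by $i$ to the middle third by
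$$C\big(R/3+\max(r-R,0)\big)^{-2}\le C(R+r)^{-2}.$$
By Step 2, these masses add up to at most $C/(hR)$. The same holds on the right. Thus
$$\frac R{3h}-1\le\frac R{6H}+2+\frac C{hR},$$
and $h\le H$ gives $R\le C$.

*Step 4: rows.* Monotonicity of $\Phi'$ now gives $\Phi'(r)\le r+R$ for $r\ge y_1$, and $\Phi'(r)\ge r-R$ for $r\le y_N$. For real $a$,
$$\sum_jQ_{ij}e^{a(y_j-q_i)}=e^{\Phi(q_i+a)-\Phi(q_i)-aq_i}\le e^{a^2/2+R|a|}.$$
This proves the first bound in (6).

*Step 5: columns.* For $a>0$, the sum $\sum_iQ_{ij}e^{aq_i}$ is nondecreasing in $j$, because $Q_{i,j+1}/Q_{ij}$ increases with $q_i$. If $y_j+H\le y_N$, we average over the targets $y_l\in[y_j,y_j+H]$, of which there are at least $H/h$. Steps 4 and 2 give
$$\sum_iQ_{ij}e^{a(q_i-y_j)}\le\frac hH\sum_ie^{ad_{ij}}\sum_lQ_{il}\le Ch\sum_ie^{-d_{ij}}\le C .$$
If $y_j+H>y_N$, then $q_i-y_j\le H$ and the bound is immediate. Reflection gives the other tail, and so the second bound in (6).

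*Step 6: entries.* For $|y_l-y_j|\le H$, the unit column sums and Step 5 give
$$Q_{il}=\frac{Q_{ij}e^{(y_l-y_j)(q_i-y_j)}}{\sum_{i'}Q_{i'j}e^{(y_l-y_j)(q_{i'}-y_j)}}\ge cQ_{ij}e^{-Hd_{ij}}.\tag{9}$$
There are at least $1/h$ such $l$. Hence $C\ge\sum_lQ_{il}e^{Hd_{il}}\ge cQ_{ij}/h$, which completes (6).

*Step 7: lower bound in (7).* The agents with $d_{ij}\le C$ carry half of column $j$, and there are at most $C/h$ of them. By (9) and the Cauchy–Schwarz inequality, $(Q^\top Q)_{jl}\ge ch$ for $|y_l-y_j|\le H$.

Put $n_0=\lceil1/h\rceil$, so that $n_0\le N$ and $n_0h\le H$. Extend $f\in\mathbb R^N$ by reflection to a cycle of length $2N$. Folding the cycle is two-to-one and does not increase distances, so
$$f^\top Lf=\frac12\sum_{j,l}(Q^\top Q)_{jl}(f_j-f_l)^2\ge ch\sum_{r=1}^{n_0}\sum_{j\bmod2N}(f_{j+r}-f_j)^2 .$$
The last form is diagonal in the basis $\cos(\pi m(j-\frac12)/N)$. Its eigenvalues are at least
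$$ch\sum_{r=1}^{n_0}\big(1-\cos(\pi mr/N)\big)\ge c\min(1,m^2/\ell^2).$$
The min–max principle gives the lower bound.

*Step 8: upper bound in (7).* For $\xi\in\mathbb R^N$, define
$$\xi^\sharp_{ij}=h\sum_{l:\,|y_l-y_j|\le d_{ij}+h}|\xi_l| .$$
The Cauchy–Schwarz inequality and the column bound in (6) yield
$$\sum_{i,j}Q_{ij}(1+d_{ij})^2(\xi_{ij}^\sharp)^2\le C\sum_l\xi_l^2\,h\sum_je^{-|y_l-y_j|}\le C\|\xi\|^2.\tag{10}$$
Interpolate $f$ linearly between the targets, with slopes $\psi_j=(f_{j+1}-f_j)/h$ and $\psi_N=0$. Then $|f_j-f(q_i)|\le\psi^\sharp_{ij}$, so (3) and (10) give
$$f^\top Lf\le C\|\psi\|^2.\tag{11}$$
The form $\|\psi\|^2$ has eigenvalues $4h^{-2}\sin^2(\pi m/(2N))\le(\pi m/\ell)^2$. The min–max principle finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Equip $N\times N$ arrays with the inner product $\langle A,B\rangle_Q=\sum_{i,j} Q_{ij}A_{ij}B_{ij}$. Let $\mathcal S$ be the subspace of arrays of the form $f'_j-a'_i$. By (3), $\|W^{1/2}a\|$ is the distance from the array $a_i(y_j-q_i)$ to $\mathcal S$.

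Take a real unit vector $(e_m)$ supported on $\eta_m\le\lambda^2$. Put $\varphi=\sum_me_m\phi_m/\sqrt{\eta_m}$ and $\xi=L\varphi$. Then $J\varphi=\sum_me_mU_m$, $\varphi^\top L\varphi=1$ and $\|\xi\|\le\lambda$. It suffices to prove
$$\|J\varphi\|^2=1+O(\lambda+h),\qquad\|W^{1/2}J\varphi\|=O(\lambda+h).\tag{12}$$

*Step 1: a smooth profile.* Let $\psi_j=-h\sum_{l\le j}\xi_l$, so that $\psi_0=\psi_N=0$. Let $f$ be piecewise linear with slopes $\psi_j$. Summation by parts and (11) give
$$\|\psi\|^2=f^\top L\varphi\le(f^\top Lf)^{1/2}\le C\|\psi\| .$$
Hence $\|\psi\|\le C$. Let $a_i$ be the slope of $f$ on a segment containing $q_i$. Then
$$|a_i-\psi_j|\le\xi^\sharp_{ij},\qquad|f_j-f(q_i)-\psi_j(y_j-q_i)|\le d_{ij}\xi_{ij}^\sharp .$$
By (10), the arrays $\psi_j(y_j-q_i)$ and $a_i(y_j-q_i)$ are within $C\lambda$ of $\mathcal S$, and
$$\|Q\psi-a\|+\big|\|a\|-\|\psi\|\big|+\|W^{1/2}a\|\le C\lambda.\tag{13}$$

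*Step 2: comparison with $\varphi$.* Let $\bar q_j=\sum_iQ_{ij}q_i$. By (6), $|\bar q_j-y_j|\le C$. Define
$$G_{ij}=\varphi_j-(Q\varphi)_i,\qquad V_{ij}=\psi_j\frac{Q_{ij}-Q_{i,j+1}}{hQ_{ij}},\qquad V'_{ij}=\psi_j(\bar q_j-q_i),$$
with $V_{iN}=0$. Note that $\|G\|_Q=1$ and $\|V'\|_Q\le C$.

As in (9), the ratio $Q_{i,j+1}/Q_{ij}$ equals $e^{h(q_i-\bar q_j)}$ divided by its mean under column $j$. That mean lies in $[1,1+Ch^2]$. Taylor's formula gives $|V_{ij}-V'_{ij}|\le Ch|\psi_j|e^{2d_{ij}}$, so $\|V-V'\|_Q\le Ch$. Moreover, $V'$ differs from $\psi_j(y_j-q_i)$ by a function of $j$. Thus $V$ is within $C(\lambda+h)$ of $\mathcal S$.

The weighted row and column sums are
$$\sum_jQ_{ij}G_{ij}=0,\quad\sum_iQ_{ij}G_{ij}=\xi_j,\quad\sum_jQ_{ij}V_{ij}=-(Q\xi)_i,\quad\sum_iQ_{ij}V_{ij}=0 .$$
So the array $G_{ij}-\xi_j$, which belongs to $\mathcal S$, has the same weighted sums as $V$. It is therefore the orthogonal projection of $V$ onto $\mathcal S$. This gives
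$$\|G-V\|_Q\le C(\lambda+h).\tag{14}$$

*Step 3: two summations by parts.* First,
$$\langle V,V'\rangle_Q=\sum_{j<N}\psi_j^2\frac{\bar q_{j+1}-\bar q_j}h=\|\psi\|^2+\sum_j(\bar q_j-y_j)\xi_j(\psi_j+\psi_{j-1}).$$
The left side is $1+O(\lambda+h)$ and the last sum is $O(\lambda)$. Hence $\|\psi\|^2=1+O(\lambda+h)$. Second,
$$\sum_jQ_{ij}(y_j-q_i)V_{ij}=(Q\psi)_i-\sum_jQ_{ij}(y_j-h-q_i)\xi_j .$$
With $G$ in place of $V$, the left side is $(J\varphi)_i$. Since $\gamma_i\le C$, the Cauchy–Schwarz inequality and (14) give $\|J\varphi-Q\psi\|\le C(\lambda+h)$. Together with (13) and $W\preceq I$, this proves (12). ∎

## Appendix C: Proof of Theorem 1

### Part (i)

We may assume that $W\preceq I$. Put
$$n=\ell/\sqrt{S\tau},\qquad M=(S\tau)^{1/4},\qquad\delta=h+M^{-1/2}.$$
Under (2), $n^2\ge2C_1$ and $h^2\le2/C_1$. Taking $C_1$ large therefore makes $n$ and $M$ large and $\delta$ small. We use Lemma 2 with $H=2$.

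*Step 1: the reduced equation.* For $|s|<1$, the condition $|z|>1$ reads $2\,\mathrm{Re}\,s>t|s|^2$. Uniformly in $t\in[0,1/3]$,
$$\chi(s)=-\frac{1+t}6s^2\Big(1+\frac{1+t}3s+O(s^2)\Big),\qquad\Theta=1+\frac{1+t}6s+O(s^2).$$
Let $\kappa>0$ be small, and put $\omega=\sqrt{6\kappa/(1+t)}$. Taking a square root and inverting the series shows that $\chi(s)=\kappa$ has a root
$$s=\mathrm i\omega+(1+t)\omega^2/6+O(\omega^3).$$
At this root, $2\,\mathrm{Re}\,s-t|s|^2=(1-2t)\omega^2/3+O(\omega^3)$. Hence there is an absolute $\kappa_+\in(0,1]$ such that, for $0<\kappa\le\kappa_+$, the root lies in
$$\Omega_t=\{s:\ |s|<1,\ 2\,\mathrm{Re}\,s>t|s|^2,\ \mathrm{Im}\,\Theta>0\}.$$
The functions $\Theta$ and $\chi$ are holomorphic on $\Omega_t$.

*Step 2: a disc with many reduced roots.* If $S\eta_m\le1/2$, then $\kappa_m\le2S\tau\eta_m$. By (4) and (7), there are absolute $c_0,\kappa_->0$ such that $\kappa_m\in[\kappa_-,\kappa_+]$ for all $m\in[c_0n,2c_0n]$.

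For each $(t,\kappa)\in[0,1/3]\times[\kappa_-,\kappa_+]$, choose $s_0$ and $\rho>0$ with these properties:

- the closed disc $\mathcal D=\{|s-s_0|\le2\rho\}$ lies in $\Omega_t$;
- $\mathrm{Im}\,\chi(s_0)\ne0$;
- $\chi=\kappa$ has a root with $|s-s_0|<\rho/2$.

By continuity and Rouché's theorem, the same choice works on a compact neighborhood of $(t,\kappa)$. Finitely many such neighborhoods cover the rectangle. One of them contains $(t,\kappa_m)$ for at least $c_*n$ indices $m$, where $c_*>0$ is absolute.

Fix its disc, and let $\mathcal C$ be the circle $|s-s_0|=\rho$. As there are finitely many discs, constants that depend on the disc are absolute. In particular, $\mathrm{Im}\,\Theta\ge c$ and $|\chi|\le C$ on $\mathcal D$, and $|\mathrm{Im}\,\chi(s_0)|\ge c$.

Since $\chi$ is not constant, $\mathrm{Im}\,\chi$ has finitely many zeros on $\mathcal C$. So the fraction of $\mathcal C$ on which $|\mathrm{Im}\,\chi|\le\sigma$ decreases to zero as $\sigma\downarrow0$. This fraction is upper semicontinuous in $t$. By Dini's theorem, it has a bound $\mathfrak m(\sigma)\to0$ that is uniform over all our neighborhoods.

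*Step 3: the perturbation.* Let $D=\mathrm{diag}(D_m)$ with $D_m=\min(1,\kappa_m^{-1/2})$. On $\mathcal D$ we have $|F_{mm}|\le D_m^2$. So $F=D\tilde FD$, with $\tilde F$ diagonal and $\|\tilde F\|\le1$.

By (4) and (7), $\kappa_m\ge cm^2/n^2$ for $m\le\ell$, and $1/\kappa_m\le C(1-\eta_m)/M^4$ for $m>\ell$. By (6),
$$\sum_m(1-\eta_m)\le\sum_{i,j}Q_{ij}^2\le C\ell=CnM^2.$$
It follows that
$$\sum_mD_m^2\le Cn,\qquad\sum_{m>Mn}D_m^2\le\frac{Cn}M,\qquad\max_{m>Mn}D_m\le\frac CM.\tag{15}$$

Let $E=U^\top(\Theta I-W)^{-1}U-\Theta^{-1}I$. Then $\|E\|\le C$ on $\mathcal D$, and
$$\Theta E=U^\top U-I+U^\top W^{1/2}(\Theta I-W)^{-1}W^{1/2}U .$$
For $m\le Mn$, (7) gives $\eta_m\le C/M^2$. By Lemma 3, the block of $E$ with both indices at most $Mn$ has norm at most $C(h+1/M)$.

Put $X=\tilde FDED$. Split $D$ at the index $Mn$, and use (15) with Hölder's inequality for the trace norm. This gives
$$\|X\|\le C\delta,\qquad\|X\|_*\le C\delta n.\tag{16}$$
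Define $Y=I-F/\Theta$, $p_0=\det Y$ and $p=\det(Y-X)$. Sylvester's determinant identity gives $\det Z=p\det(\Theta I-W)$. By Lemma 1, it suffices to find a zero of $p$ in $\mathcal D$.

*Step 4: Jensen's formula.* The inequality $|\det(I+A)|\le e^{\|A\|_*}$ gives
$$\log|p|\le Cn,\qquad\log|p_0|\le Cn\qquad\text{on }\mathcal D.\tag{17}$$
The diagonal entries of $Y$ are $(\kappa_m-\chi)/(\kappa_m+s)$, read as $1$ if $\kappa_m=\infty$. So for $\sigma\le1$, we have $\|Y^{-1}\|\le C/\sigma$ wherever $|\mathrm{Im}\,\chi|\ge\sigma$. If $\delta/\sigma$ is small, (16) implies
$$\big|\log|p/p_0|\big|\le C\delta n/\sigma\qquad\text{wherever }|\mathrm{Im}\,\chi|\ge\sigma.\tag{18}$$
For small $\sigma$, this includes $s_0$. At $s_0$ we also have $-\log|p_0|\le\|Y^{-1}-I\|_*\le Cn$. Hence $\log|p(s_0)|\ge-Cn$.

Suppose that $p$ has no zero in $\mathcal D$. By (17), $Cn-\log|p|$ is harmonic and nonnegative there. Harnack's inequality gives $\log|p|\ge-Cn$ on $\mathcal C$. Thus $\log|p/p_0|\ge-Cn$ on all of $\mathcal C$, with $C$ independent of $\sigma$. Combining this with (18),
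$$\operatorname*{mean}_{\mathcal C}\log|p/p_0|-\log|p/p_0|(s_0)\ge-Cn\big(\mathfrak m(\sigma)+\delta/\sigma\big).$$

On the other hand, $p_0$ has at least $c_*n$ zeros within $\rho/2$ of $s_0$, counted with multiplicity. By Jensen's formula, the left side is at most $-c_*n\log2$. Choosing first $\sigma$ and then $\delta$ small gives a contradiction. ∎

### Part (ii)

We follow the saddle-avoidance argument of [11].

*Step 1: limits are equilibria.* If $x[k]$ converges, the kernels converge to a positive matrix. The update of $\beta$ then differs from a fixed strict contraction by $o(1)$, uniformly in Hilbert's metric. So $g[k]$ converges, and the limit is an equilibrium.

*Step 2: locally trapped points form a null set.* At an equilibrium, split the space into the spectral subspaces for $|z|>1$ and $|z|\le1$. The first is nontrivial by (i). Use adapted norms and a small ball around the equilibrium.

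Suppose that the difference of two orbits in the ball has a larger first component than second component. Then this property persists, and the first component grows geometrically, so the orbits cannot both stay in the ball. Hence the points whose orbits stay in the ball lie on a Lipschitz graph over the second subspace. This is a null set.

*Step 3: preimages of null sets are null.* This property holds for any analytic self-map of a Euclidean space whose Jacobian is nonsingular somewhere, and it is preserved by composition. We check it for each factor of the closed loop, using logarithmic scalings modulo constants.

At fixed $x$, the Jacobian of a Sinkhorn half-step is a diagonal rescaling of the Vandermonde matrix $(e^{q_ijh})$ or of its transpose. It is nonsingular when the $q_i$ are distinct.

For the map $(x,g)\mapsto(x^+,g)$, evaluate $\gamma_i=\mathrm{Var}_i(y)$ at the current state. Then
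$$A_i:=\frac{\partial x_i^+}{\partial x_i}=\begin{bmatrix}1-3t(1-\gamma_i)&t\\-3\theta t(1-\gamma_i)&1-t\end{bmatrix},\qquad\det A_i=\theta(1-2t+3t\gamma_i)>0 .$$
This settles (a).

For (b), we also need the map $(x,g)\mapsto(x^+,\log\alpha)$. The columns of $\partial x_i^+/\partial g$ are multiples of $[1;\theta]$, and $A_i^{-1}[1;\theta]$ is a multiple of $[1;1]$. Choose distinct $q_i$ and $w_i=-3\theta(q_i-b_i)$. Then (5) is orthogonal to $[1;1]$. The Schur complement of the $x$-block is therefore $-Q$, which is nonsingular. The initialization from $\alpha_0$ consists of half-steps and is already covered.

Countably many of the balls in Step 2 cover the equilibria. Every convergent orbit eventually stays in one of them. The initial conditions of such orbits thus lie in a countable union of null sets. ∎

## Appendix D: Proof of Theorem 2

Write $\bar\gamma=\max_i\gamma_i$.

### Part (i)

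Let $|q_i-y_i|\le h/4$ for all $i$, and let $g=g^*(q)$. Fix $j>i$. Since $Q$ is doubly stochastic, equal masses cross the cut after index $i$ in the two directions. So $Q_{ij}\le\sum_{j'\le i<i'}Q_{i'j'}$. For such $i'$ and $j'$,
$$Q_{ij}Q_{i'j'}=Q_{ij'}Q_{i'j}\,e^{-(q_{i'}-q_i)(y_j-y_{j'})}\le Q_{ij'}Q_{i'j}\,e^{-h^2(j-i)/2}.\tag{19}$$
Summing over $i'$ and $j'$ gives $Q_{ij}\le e^{-h^2|i-j|/4}$. The case $j<i$ is symmetric.

For $h$ above an absolute constant, $q\mapsto b(q,g^*(q))$ therefore maps this box into itself. Brouwer's theorem gives an equilibrium. At this equilibrium, $\bar\gamma\to0$ as $h\to\infty$, uniformly in $N$.

The zeros of $\Theta$ solve $\zeta^2+4\zeta+3(1+\theta)=0$. For $t\in[0,1/3]$, they satisfy $2\,\mathrm{Re}\,\zeta+t|\zeta|^2\le-2$, whereas this quantity is nonnegative for $|z|\ge1$. Also, $|\Theta|\to\infty$ as $\zeta\to\infty$, uniformly in $t$. By compactness, $|\Theta|\ge c$ for $|z|\ge1$.

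In the same region, $\|F\|\le1$ and so $\|W+UFU^\top\|\le2\bar\gamma$. Thus there is an absolute $H\ge2$ such that $Z$ is nonsingular for all $|z|\ge1$ whenever $h\ge H$. Lemma 1 proves (i) with $c_2=2/H^2$. ∎

### Part (ii)

Now $h<H$, and $W\preceq I$ at a local minimizer. If $\ell\ge1$, Lemma 2 gives $\bar\gamma\le C$ and $\eta_1\ge c/\ell^2$. If $\ell<1$, then $\bar\gamma\le\ell^2$. In that case, summing the identity in (19) over all $i',j'$ gives $NQ_{ij}\ge e^{-1}$, so $\eta_1\ge e^{-1}$.

In both cases, $\kappa_1/\bar\gamma\ge cS\tau/\ell^2\ge cC_2$. Choose $C_2$ so that $\kappa_1>20\bar\gamma$. Then fix $\gamma>\bar\gamma$ and $\mu\in((1-\eta_1)^S,1)$ with $\tau(1-\mu)/\mu\ge20\gamma$.

Keep $L$ fixed at the equilibrium, and define
$$r=\|L^{1/2}(g-g^*(q))\|,\qquad\nu=b(q,g)-b(q,g^*(q)),\qquad\sigma=\|x^+-x\| .$$
We use the derivatives computed in Section III and the bound $\|U\|^2\le\bar\gamma$. In a small neighborhood of the equilibrium, they give
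$$\|\nu\|\le\sqrt\gamma\,r,\qquad r^+\le\mu(r+\sqrt\gamma\,\sigma).$$
For (b), formula (5) shows that the stored $\alpha$ adds an error $o(\sigma)$, which the strict choices of $\gamma$ and $\mu$ absorb. By convexity,
$$(r^+)^2\le\mu r^2+\frac{\mu^2\gamma}{1-\mu}\sigma^2.\tag{20}$$

Next, (1) implies the identity
$$(q-b)^\top(q^+-q)+\frac{w^\top(w^+-w)}{3\theta}=-\frac{\tau+1}6\Big(\|q^+-q\|^2+\frac{\|w^+-w\|^2}\theta\Big).$$
Using the optimal coupling of $x$ as a competitor at $x^+$, we obtain
$$\mathcal E^+-\mathcal E\le\nu^\top(q^+-q)-\frac{\tau-2}6\|q^+-q\|^2-\frac\tau{6\theta}\|w^+-w\|^2\le\sqrt\gamma\,r\sigma-\frac\tau{18}\sigma^2 .$$
Set $\mathcal V=\mathcal E+10\gamma r^2/(\tau(1-\mu))$, shifted so that it vanishes at the equilibrium. By (20) and $\sqrt\gamma\,r\sigma\le\tau\sigma^2/36+9\gamma r^2/\tau$,
$$\mathcal V^+-\mathcal V\le-\frac\tau{360}\sigma^2-\frac\gamma\tau r^2.\tag{21}$$

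We finish as in [12], with constants that may now depend on the instance. Near the equilibrium, $\mathcal V$ is analytic and nonnegative. Both $\|\nabla\mathcal V\|$ and the length of a step in $(x,g)$ are at most $C(\sigma+r)$. The Łojasiewicz inequality gives $\mathcal V^a\le C\|\nabla\mathcal V\|$ locally, for some $a\in(0,1)$.

By (21) and concavity, each step therefore has length at most $C(\mathcal V^{1-a}-(\mathcal V^+)^{1-a})$. While the orbit stays in the neighborhood, its total length is at most $C\,\mathcal V[0]^{1-a}$. This bound tends to zero as the initial point approaches the equilibrium. Hence nearby orbits remain nearby and have finite length, so they converge. ∎
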